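# LEAST-SQUARE SOLUTIONS OF CONSTANT RANK SYSTEMS: A UNIVERSALITY THEOREM AND A LOWER BOUND FOR NEWTON'S METHOD.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dedieu and Kim asked whether the least-square solutions of an analytic system form a submanifold near a point where the derivative has maximal rank. This is true when their invariant $\alpha_1$ is less than $1/2$, while every real algebraic singularity occurs at $\alpha_1=1/2$. Our main result concerns the squared distance equations for atoms in $\mathbf R^3$, with all distances given. Every nonempty compact real algebraic set is isomorphic to the set of best fits of such a system modulo isometries. The data may be taken Euclidean in a higher dimension, and are fitted with arbitrarily small relative error. We also construct systems with $48m$ atoms for which Newton's sequence, from almost every point near the best fit, converges no faster than $k^{-1/(2^{m+1}-2)}$.

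Subject Classification: 65H10, 14P05, 51K05.
Key words: Newton's Method, Least-Square Solution, Distance Geometry, Universality.

## 1. Introduction.

Let $f:\mathbf E\to\mathbf F$ be an analytic map between Euclidean spaces, and let $r$ be the largest rank of its derivative. Newton's operator for the system $f=0$ is
$$N_f(x)=x-Df(x)^\dagger f(x),$$
where $\dagger$ denotes the Moore-Penrose inverse. Its fixed points are the critical points of the residue function $F=\|f\|^2$. They are called least-square solutions and form a set $V_{ls}$. We call the global minimizers of $F$ *best fits*, and denote their set by $V_{\min}$.

Dedieu and Kim [7] analyze this iteration by means of the condition number $K(A)=\|A\|\,\|A^\dagger\|$ and the invariants
$$\gamma_1(f,x)=\sup_{j\ge2}\left(\|Df(x)^\dagger\|\left\|\frac{D^jf(x)}{j!}\right\|\right)^{\frac1{j-1}},\qquad \alpha_1(f,x)=\|Df(x)^\dagger\|\,\|f(x)\|\,\gamma_1(f,x).$$
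Their Propositions 2 and 3 contain the following facts.

**Proposition 1.** *(Dedieu-Kim) Let $\xi\in V_{ls}$ with $\operatorname{Rank}Df(\xi)=r$.*

1. *If $f(\xi)=0$, then $f^{-1}(0)$ is a submanifold of codimension $r$ near $\xi$.*
2. *If $\alpha_1(f,\xi)<1/2$, then $D^2F(\xi)$ is positive definite on $(\operatorname{Ker}Df(\xi))^\perp$.*

They ask whether $V_{ls}$ is also a submanifold around each of its points of rank $r$. Their Theorem 6, which gives linear convergence to $V_{ls}$, assumes both this smoothness and a small value of $\alpha_1$. Further convergence theorems are due to Xu-Li [14], Gonçalves-Oliveira [8] and Zeng [15], among others. We know of no answer to the question in the literature.

Below the value $1/2$, a positive answer follows quickly from Proposition 1.

**Proposition 2.** *If $\xi\in V_{ls}$, $\operatorname{Rank}Df(\xi)=r$ and $\alpha_1(f,\xi)<1/2$, then near $\xi$ the set $V_{ls}$ equals $f^{-1}(f(\xi))$, a submanifold of codimension $r$.*

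**Proof.** Near $\xi$, the constant rank theorem gives $f=\varphi\circ\pi$, with $\pi$ a submersion into $\mathbf R^r$ and $\varphi$ an embedding. Then $V_{ls}$ is the preimage of the critical set of $\|\varphi\|^2$. By Proposition 1.2 the critical point $\pi(\xi)$ is nondegenerate, hence isolated. □

At the value $1/2$ this fails completely, even for condition number one.

**Theorem 1.** *Let $Z\subset\mathbf R^d$ be a real algebraic set containing $0$. There is an analytic map $f:\mathbf R^d\to\mathbf R^{d+2}$ with $Df(0)$ injective,*
$$K(Df(0))=1,\qquad \alpha_1(f,0)=\tfrac12,\qquad V_{\min}=Z,$$
*and $V_{ls}=Z$ in a neighborhood of $Z$.*

One might still hope for smoothness and linear convergence in the application that motivates [7], distance geometry. We consider it in polynomial form, with all distances given and no weights:
$$f_\delta(X)=\left(\|x_i-x_j\|^2-\delta_{ij}^2\right)_{i<j},\qquad X=(x_1,\dots,x_n)\in(\mathbf R^3)^n,\quad n\ge4.$$
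The residue function is known as the s-stress. Here $r=3n-6$, and this rank is attained whenever the atoms $x_i$ are not coplanar. Two configurations have the same image under $f_\delta$ exactly when they differ by an isometry of $\mathbf R^3$. Thus $f_\delta(V_{\min})$ is the set of best fits modulo isometries. For consistent data it is one point.

Song et al. [13] and Criscitiello et al. [5] showed that this residue function can have non-global local minima. Continuous families of equilibria are known for certain elastic frameworks, see Schenk-Guest-Herder [12]. The result closest to ours concerns exact solutions when only some distances are given [9, Theorem B].

**Theorem 2.** *(Kapovich-Millson) For every compact real algebraic set $Z$, the moduli space of some planar linkage is Nash isomorphic to a finite disjoint union of copies of $Z$.*

By Proposition 1.1, the singularities in Theorem 2 can only occur where the rank of the derivative drops. We show that least-square solutions are universal with no loss of rank, on the complete graph, and with exactly one copy of $Z$.

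Two real algebraic sets are called *isomorphic* if there is a bijection between them given, in both directions, by rational functions whose denominators do not vanish on the sets. We call $\delta$ *Euclidean* if the $\delta_{ij}$ are the distances between $n$ distinct points of a Euclidean space of some dimension.

**Theorem 3.** *Let $Z$ be a nonempty compact real algebraic set and let $\varepsilon>0$. There are an integer $n$ and Euclidean data $\delta$ such that:*

1. *$f_\delta(V_{\min})$ is a real algebraic set isomorphic to $Z$,*
2. *$\operatorname{Rank}Df_\delta=3n-6$ on $V_{\min}$, and $V_{ls}=V_{\min}$ in a neighborhood of $V_{\min}$,*
3. *every best fit satisfies $\big|\,\|x_i-x_j\|-\delta_{ij}\big|\le\varepsilon\,\delta_{ij}$ for all $i<j$.*

The same construction limits the speed of Newton's method.

**Theorem 4.** *Let $m\ge1$ and $\varepsilon>0$. There are Euclidean data for $n=48m$ atoms, satisfying assertions 2 and 3 of Theorem 3, whose best fit is unique up to isometries. Moreover, there are an integer $\nu\ge2^m$ and a neighborhood $U$ of $V_{\min}$ such that:*

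1. *for every $X_0\in U$, the sequence $X_{k+1}=N_{f_\delta}(X_k)$ converges to a best fit,*
2. *for almost every $X_0\in U$, there are $c,C>0$ with*
$$c\,k^{-1/(2\nu-2)}\le d(X_k,V_{\min})\le C\,k^{-1/(2\nu-2)}\qquad(k\ge1).$$

The number $2\nu$ is the order to which $F-\min F$ vanishes in its one degenerate direction. It cannot grow faster than exponentially in $n$, since the bound of D'Acunto-Kurdyka [6] on Łojasiewicz exponents gives $2\nu\le4\cdot9^{3n-1}$.

Three remarks delimit these results. The best fits we construct are long and thin, so small relative errors do not make $\alpha_1$ small. The data are special, and we claim nothing about generic data. Finally, the unsquared equations $\|x_i-x_j\|=\delta_{ij}$, as written in [7], have the same zeros but a different residue function, which we do not treat.

We end with some examples. By the Nash-Tognoli theorem [2], every closed smooth manifold is diffeomorphic to the set of best fits, modulo isometries, of some $f_\delta$. A circle is obtained with 24 atoms, from Lemmas 1 and 4 below. With 12 atoms $V_{ls}$ can already fail to be a submanifold at a best fit of maximal rank. This example is given after Lemma 4.

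## 2. Proofs.

We first prove Theorem 1. Theorems 3 and 4 then follow from six lemmas.

**Proof of Theorem 1.** Write $Z=g^{-1}(0)$ with $g$ a sum of squares of polynomials, so that $g^2$ vanishes to order at least 4 at $0$. For $c>0$ define the analytic map
$$f(x)=\left(\frac{\cos 2\|x\|}{2},\ \frac{\sin2\|x\|}{2\|x\|}\,x,\ c\,g(x)^2\right).$$
Then $Df(0)$ is an isometric embedding and $\|f(0)\|=1/2$.

By Banach's theorem [3], $\|D^jf(0)/j!\|$ is the maximum, on the unit sphere, of the norm of the homogeneous part of degree $j$ of $f$. For the first two components together this maximum is $2^{j-1}/j!$. It equals $1$ for $j=2$, equals $2/3$ for $j=3$, and is at most $1/3$ afterwards. The last component contributes only in finitely many degrees $j\ge4$. So for small $c$ we have $\gamma_1(f,0)=1$ and $\alpha_1(f,0)=1/2$.

Finally $F=\frac14+c^2g^4$, so $V_{\min}=Z$. A polynomial has finitely many critical values. Hence all critical points near $V_{\min}$ belong to $V_{\min}$. □

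We now encode algebraic sets by linear equations among complex numbers of modulus one. Let $\mathbf T\subset\mathbf C$ be the unit circle, and let $W\subset\mathbf C^p$ be a complex subspace. A *split pair* of $W$ is a pair $(u,v)\in W^2$ with
$$u_lv_l=0,\qquad |u_l|^2+|v_l|^2=1\qquad\text{for all }l.$$
We call $W$ *oriented* if every split pair has $u=0$ or $v=0$.

Our basic subspace comes from three automorphisms $B_j=a_j/b_j$ of the unit disc, with numerators and denominators as displayed:
$$B_1(z)=\frac z1,\qquad B_2(z)=\frac{2z-1}{2-z},\qquad B_3(z)=\frac{2z-\mathrm i}{2+\mathrm iz}.$$
We view the subsets $S\subset\{1,2,3\}$ as the vertices of a cube, and write for instance $12$ for $\{1,2\}$. Put
$$B_S=\prod_{j\in S}B_j,\qquad P_S=\prod_{j\in S}a_j\prod_{j\notin S}b_j.$$
Let $\mathcal C\subset\mathbf C^8$ be the space of vectors $(\psi(P_S))_S$, where $\psi$ ranges over the linear forms on polynomials of degree at most 3.

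**Lemma 1.**

1. *$\mathcal C\cap\mathbf T^8=\{(gB_S(w))_S:\ g,w\in\mathbf T\}$.*
2. *$\mathcal C$ is oriented and contains no coordinate vector.*
3. *Let $u=(gB_S(w))_S$ with $g,w\in\mathbf T$ and $w^4\ne1$. Suppose $\dot u\in\mathcal C$ satisfies $\dot u_\emptyset=\dot u_1=0$ and $\operatorname{Re}(\bar u_S\dot u_S)=0$ for all $S$. Then $\dot u=0$.*

**Proof.** 1) The form $\psi(P)=gP(w)/P_\emptyset(w)$ gives one inclusion. Conversely, suppose $|\psi(P_S)|=1$ for all $S$, and put $\psi_j=\psi(z^j)$. On polynomials of degree at most 3 in each of two variables, define a linear form by $\Psi(z^jz'^l)=\psi_j\bar\psi_l$. Then $\Psi(P(z)\bar P(z'))=|\psi(P)|^2$, where $\bar P$ has the conjugate coefficients.

Each difference $b_j(z)\bar b_j(z')-a_j(z)\bar a_j(z')$ is a nonzero multiple of $1-zz'$. Taking the alternating sum of the equations $|\psi(P_S)|^2=1$ over a face of the cube therefore gives
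$$\Psi\big((1-zz')^2A\big)=0\qquad\text{for }A=a_j(z)\bar a_j(z')\text{ and }A=b_j(z)\bar b_j(z').$$
These polynomials $A$ include
$$1,\qquad zz',\qquad 4zz'-2(z+z')+1,\qquad 4zz'+2\mathrm i(z-z')+1.$$
So the equation holds for $A=1$, $zz'$ and $z$. This says that
$$|\psi_j|^2=b+cj\quad(0\le j\le3),\qquad \psi_{j+1}\bar\psi_j=b'+c'j\quad(0\le j\le2)$$
for some real $b,c$ and complex $b',c'$.

The real polynomials $|b'+c't|^2$ and $(b+ct)(b+c+ct)$ agree at $t=0,1,2$, so they are equal. If $c\ne0$ the second takes negative values, which is impossible. Hence $c=0$, and then $c'=0$. Since $\psi\ne0$, we get $\psi_j=\psi_0w^j$ with $|w|=1$. Thus $\psi$ is a multiple of evaluation at $w$, as required.

2) For $j\ne l$ the automorphisms $B_j$ and $B_l$ have different zeros. Hence $B_l=\chi(B_j-c)/(1-\bar cB_j)$ with $|\chi|=1$ and $0<|c|<1$. So every $u\in\mathcal C$ satisfies
$$\chi c\,u_S-\chi\,u_{S\cup j}+u_{S\cup l}-\bar c\,u_{S\cup\{j,l\}}=0\qquad(j,l\notin S).\tag{1}$$
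(This is the closing equation of a contraparallelogram, a linkage used by Kempe [10].) In particular $\mathcal C$ contains no coordinate vector.

Given a split pair, color each vertex according to which of $u_S$, $v_S$ is nonzero. In (1) all coefficients are nonzero, and adjacent vertices have coefficients of different moduli. So on a face neither color can occupy exactly one vertex or exactly one edge. Each face is therefore monochrome or alternating. Adjacent faces share an edge, so either the whole cube is monochrome or it is colored by the parity of $|S|$.

In the second case a nonzero form $\psi$ vanishes on $P_\emptyset,P_{12},P_{13},P_{23}$. But
$$P_{12}+\mathrm iP_{13}=(3+3\mathrm i)z^2,\qquad P_\emptyset+4\mathrm iP_{23}=(6-6\mathrm i)z+15\mathrm iz^2.$$
Together with $P_\emptyset$ and $P_{12}$, these span all polynomials of degree at most 3. This is a contradiction.

3) Write $\dot u_S=\mathrm i\tau_Su_S$ with $\tau_S$ real. Among the relations (1) are
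$$2\dot u_3+\mathrm i\dot u_{13}=2\dot u_1-\mathrm i\dot u_\emptyset,\qquad 2\dot u_2-\dot u_{12}=2\dot u_1-\dot u_\emptyset,\qquad 2\dot u_{23}-\dot u_{123}=2\dot u_{13}-\dot u_3.$$
The first gives $2\tau_3+\mathrm iw\tau_{13}=0$. As $\mathrm iw$ is not real, $\tau_3=\tau_{13}=0$. The other two then give $2\tau_2=w\tau_{12}$ and $2\tau_{23}=w\tau_{123}$. As $w$ is not real, these four numbers vanish too. □

**Lemma 2.** *Every compact real algebraic set $Z$ is isomorphic to a subset of some $\mathbf T^M$ defined by Laurent polynomial equations.*

**Proof.** By Akbulut-King [2, Corollary 2.5.14], $Z$ is isomorphic to a projectively closed set. So we may assume that $Z\subset\mathbf R^d\subset\mathbf{RP}^d$ is the set of all real projective zeros of some homogeneous polynomials. After a translation, the coordinates $\zeta_0=1,\zeta_1,\dots,\zeta_d$ are positive on $Z$.

Let $M=d(d+1)/2$. Define $\Gamma\subset\mathbf{CP}^d\times(\mathbf C^*)^M$ by these homogeneous polynomials and the equations
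$$w_{jl}(\zeta_j-\mathrm i\zeta_l)=\zeta_j+\mathrm i\zeta_l\qquad(0\le j<l\le d).$$
By projective elimination, its image $\Gamma'$ in $(\mathbf C^*)^M$ is Zariski closed.

If $(\zeta,w)\in\Gamma$ and $w\in\mathbf T^M$, then $|\zeta_j-\mathrm i\zeta_l|=|\zeta_j+\mathrm i\zeta_l|$, so every $\bar\zeta_j\zeta_l$ is real. Thus $\zeta$ is a real projective point, and lies in $Z$. Hence $\Gamma'\cap\mathbf T^M$ is the image of $Z$ under the map $w_{jl}=(\zeta_j+\mathrm i\zeta_l)/(\zeta_j-\mathrm i\zeta_l)$. The inverse map is $\zeta_l=\mathrm i(1-w_{0l})/(1+w_{0l})$, and no denominator vanishes. □

A *network* is a subspace $W\subset\mathcal C\times\dots\times\mathcal C\subset\mathbf C^p$ defined by homogeneous linear equations, in which the factors are connected through equations of the form $u_l=\pm u_{l'}$. We call the factors cubes.

By Lemma 1.2, in a split pair each cube carries only $u$ or only $v$, and the connecting equations force the same choice on all cubes. So a network is oriented. It also contains no coordinate vector. We denote by $u_0$ the coordinate $u_\emptyset$ of the first cube, and put
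$$Z(W)=\{u\in W\cap\mathbf T^p:\ u_0=1\}.$$

**Lemma 3.** *Every compact real algebraic set is isomorphic to $Z(W)$ for some network $W$.*

**Proof.** We build the network one cube at a time. Lemma 1.1 describes the effect of each step on $Z(W)$.

(a) A new cube with $u_\emptyset=u_0$ introduces a free variable $w\in\mathbf T$ and the coordinates $B_S(w)$.

(b) Let $g,h$ be existing coordinates. A new cube with $u_\emptyset=g$ and $u_1=\pm h$ imposes no condition on them. Its coordinates are uniquely determined, and equal $gB_S(\pm h/g)$.

(c) Put $w=h/g$. After (b), add a cube with $u_\emptyset=gB_2(w)$ and $u_1=-g$. Since $B_2(-1/B_2(w))=-1/w$, its coordinate $u_{12}$ is $g^2/h$. Repeating this step, and using the coordinate $u_0=1$, we obtain $g^2$, $h^{-1}$, $h^{-2}$ and $g^2h^2=g^2/h^{-2}$.

(d) To obtain $h/g$, introduce a free variable $w$ and impose
$$\big(gB_j(h/g)\big)^2=g^2B_j(w)^2\qquad(j=1,2,3).$$
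By (a), (b) and (c) both sides can be made coordinates, so these equations are linear. The first says $w=\pm h/g$. A direct computation shows that $B_2(w)^2=B_2(-w)^2$ on $\mathbf T$ only if $w^2=1$. Since $B_3(w)=\mathrm iB_2(-\mathrm iw)$, we have $B_3(w)^2=B_3(-w)^2$ only if $w^2=-1$. So the three equations hold exactly when $w=h/g$.

Starting from $M$ free variables, we can thus make any finite set of Laurent monomials into coordinates. All the coordinates are then rational functions of the free variables, without poles on $\mathbf T^M$. The equations of Lemma 2 are linear in the monomials, and we impose them last. □

We now pass to distance geometry, with three atoms for each coordinate of $W$. Let $n=3p$ and $\omega=e^{2\pi\mathrm i/3}$. We index the atoms by pairs $i=(l,j)$, where $l$ is a coordinate of $\mathbf C^p$ and $j\in\{0,1,2\}$. Given $t\in\mathbf R^n$ and $u,v\in W$, let $X(u,v)$ be the configuration in $\mathbf R\times\mathbf C=\mathbf R^3$ with atoms
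$$x_i=(t_i,y_i),\qquad y_{(l,j)}=\omega^ju_l+\overline{\omega^jv_l}.$$
Note that
$$|y_{(l,j)}|^2=|u_l|^2+|v_l|^2+2\operatorname{Re}(\omega^{2j}u_lv_l).\tag{2}$$
So all the $y_i$ have modulus one exactly when $(u,v)$ is a split pair.

**Lemma 4.** *Let $W\subset\mathbf C^p$ be a subspace that meets $\mathbf T^p$ and contains no coordinate vector, and let $\varepsilon>0$. There are $t\in\mathbf R^n$ and Euclidean data $\delta$ such that:*

1. *up to isometries, the best fits are the configurations $X(u,v)$ with $(u,v)$ a split pair,*
2. *assertions 2 and 3 of Theorem 3 hold,*
3. *at every best fit $X$ we have $\frac12D^2F(X)(\dot X,\dot X)\le\|Df_\delta(X)\dot X\|^2$ for all $\dot X$.*

**Proof.** Let $L\subset\mathbf R^n$ be the space of vectors $(\operatorname{Re}\,\omega^jg_l)_{(l,j)}$ with $g\in W$. It is orthogonal to $\mathbf 1=(1,\dots,1)$. Moreover
$$\operatorname{Re}\,\omega^jg_l+\mathrm i\operatorname{Re}\,\omega^jh_l=\omega^ju_l+\overline{\omega^jv_l},\qquad u=\frac{g+\mathrm ih}2,\quad v=\frac{g-\mathrm ih}2.$$
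So the vectors $y$ above are exactly those whose real and imaginary parts lie in $L$.

A nonzero $g\in W$ has at least two nonzero coordinates, so a nonzero vector of $L$ has at least four. Thus no difference $e_i-e_j$ of basis vectors lies in $L$. Being orthogonal to $\mathbf 1$, it does not lie in $L+\mathbf R\mathbf 1$ either. We can therefore choose a unit vector $s\perp L+\mathbf R\mathbf 1$ with pairwise distinct coordinates.

*The data.* Let $\Pi$ and $J$ be the orthogonal projections onto $L$ and $\mathbf 1^\perp$. Put $\lambda=n/2$, take $\Lambda>\lambda$, and define
$$t=\sqrt\Lambda\,s,\qquad Q=\Pi+(\lambda-1)J+(\Lambda-\lambda+1)ss^T,$$
$$\rho_i=1+t_i^2,\qquad \delta_{ij}^2=\rho_i+\rho_j-2Q_{ij}\quad(i\ne j).$$
The eigenvalues of $Q$ are $\Lambda$ on $s$, $\lambda$ on $L$, $0$ on $\mathbf 1$, and $\lambda-1$ on the remaining directions. With $c_i=1-\Pi_{ii}+(\lambda-1)(s_i^2+1/n)>0$, expansion gives
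$$\delta_{ij}^2=\|\Pi e_i-\Pi e_j\|^2+(\Lambda-\lambda+1)(s_i-s_j)^2+\|\sqrt{c_i}\,e_i-\sqrt{c_j}\,e_j\|^2.\tag{3}$$
Hence $\delta$ is Euclidean.

*The residue.* We write configurations as $n\times3$ matrices and use Frobenius norms. After a translation, $X^T\mathbf 1=0$. Put $h_i=\|x_i\|^2-\rho_i$ and $R=XX^T-Q$. Then $R\mathbf 1=0$ and
$$f_\delta(X)_{ij}=h_i+h_j-2R_{ij}.$$
For $i=j$ the right side is the constant $2(Q_{ii}-\rho_i)$. Summing its square over all pairs $(i,j)$, we obtain
$$F(X)=n\|h\|^2+\Big(\sum_i h_i\Big)^2+2\|R\|^2+\text{const}.$$
This is a variant of a known formula, see [5, (3)].

After a rotation we may also assume $X=(q,Y)$, where the last two columns $Y$ satisfy $Y^Ts=0$. Then $(\lambda I-Q)Y=Y-\Pi Y$. We substitute $\|R\|^2=\|X^TX\|^2-2\operatorname{tr}X^TQX+\|Q\|^2$ and complete squares. This gives, for a constant $F_0$,
$$\begin{aligned}F(X)-F_0={}&n\|h\|^2+\Big(\sum_i h_i\Big)^2+2(\|q\|^2-\Lambda)^2+4q^T(\Lambda I-Q)q\\&+4\|Y^Tq\|^2+2\|Y^TY-\lambda I\|^2+4\|Y-\Pi Y\|^2.\end{aligned}\tag{4}$$

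All terms are nonnegative. If they all vanish, then $q=\pm t$, the columns of $Y$ lie in $L$, and its rows have length one. By (2), $X$ is then $X(u,v)$ for a split pair, up to a reflection.

Conversely, for a split pair the $y_i$ form $p$ equilateral triangles inscribed in $\mathbf T$. So $Y^TY=\lambda I$, and all terms of (4) vanish. Split pairs exist because $W$ meets $\mathbf T^p$. This proves 1.

*Properties of the best fits.* At these points $X^TX=\operatorname{diag}(\Lambda,\lambda,\lambda)$. So the atoms are not coplanar and the rank is $3n-6$. As $F$ is a polynomial, $V_{ls}=V_{\min}$ near $V_{\min}$. We also have $f_\delta(X)_{ij}=-2R_{ij}$, where
$$-R=\Pi+(\lambda-1)(J-ss^T)-YY^T.$$
Since $YY^T$ is $\lambda$ times the projection onto a plane in $L$, we get $0\preceq-R\preceq\lambda I$. Thus $|f_\delta(X)_{ij}|\le2\lambda$. By (3), this is at most $\varepsilon\delta_{ij}^2$ for all $i\ne j$ when $\Lambda$ is large. This proves 2.

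Finally,
$$\tfrac12D^2F(X)(\dot X,\dot X)-\|Df_\delta(X)\dot X\|^2=2\sum_{i<j}f_\delta(X)_{ij}\|\dot x_i-\dot x_j\|^2=4\operatorname{tr}\dot X^TR\dot X\le0.$$
The middle expression is a stress energy in the sense of Connelly [4]. This proves 3. □

**Example.** Take $W=\{u\in\mathbf C^4:\ u_0-2u_1+2u_2-u_3=0\}$, so that $n=12$. The points of $W\cap\mathbf T^4$ with $u_0=1$ form the two circles
$$(1,w,w,1)\quad\text{and}\quad(1,w,B_2(w),wB_2(w)),\qquad w\in\mathbf T.$$
They meet at $w=\pm1$ with different tangents. Split pairs close to a pair $(u,0)$ have $v=0$. So near the corresponding best fits, $V_{ls}$ is the union of two 7-dimensional submanifolds crossing along an orbit of the isometry group.

**Proof of Theorem 3.** Apply Lemma 4 to the network of Lemma 3. Only assertion 1 remains to be checked.

The network is oriented, $X(0,v)$ is a mirror image of $X(v,0)$, and multiplying $u$ by an element of $\mathbf T$ rotates $X(u,0)$. Hence $f_\delta(V_{\min})$ is the image of $Z(W)$ under the polynomial map $u\mapsto f_\delta(X(u,0))$.

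On $Z(W)$ this map has an affine left inverse. Indeed $t$ is fixed, so its value determines the numbers
$$|y_{(l,0)}-y_{(0,j)}|^2=2-2\operatorname{Re}(\bar\omega^ju_l),\qquad j=0,1,$$
and these determine $u_l$ affinely. The image is therefore a real algebraic set isomorphic to $Z(W)$, hence to $Z$. □

For Theorem 4 we pass to a quotient. The isometry group of $\mathbf R^3$ acts freely and properly on non-coplanar configurations. The quotient is an analytic manifold of dimension $r=3n-6$. If $\pi$ is the quotient map, then $f_\delta=\varphi\circ\pi$ with $\varphi$ an immersion. We put $G=\|\varphi\|^2-\min F$.

The next lemma adapts the repeated squaring used in standard examples of large Łojasiewicz exponents, see [11].

**Lemma 5.** *For each $m\ge1$ there is a network with $p=16m$ such that, for the data of Lemma 4, $G$ has a unique zero. In suitable analytic coordinates $(z,\tau)\in\mathbf R^{r-1}\times\mathbf R$ centered at this zero,*
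$$G=\|z\|^2+\tau^{2\nu},\qquad\nu\ge2^m.$$

**Proof.** Introduce free variables $w_1,\dots,w_m$ by step (a) of Lemma 3. One more cube for each gives $w_j^{-1}$, as in step (c). Write $w_j=e^{\mathrm i(\pi/4+\theta_j)}$, and let $u(\theta)\in\mathbf T^{16m}$ be the resulting vector. The functions $1$, $\cos\theta_j$ and $\sin\theta_j$ are linear forms in $u(\theta)$. We define $W$ by adding the linear equations
$$\sin\theta_{j+1}=1-\cos\theta_j\quad(1\le j<m),\qquad 1-\cos\theta_m=0.\tag{5}$$
Read backwards, they give $Z(W)=\{u(0)\}$. So the best fit $\xi=X(u(0),0)$ is unique up to isometries.

We show that the Hessian of $G$ has corank at most one. Let $\dot X$ be a null vector of $D^2F(\xi)$. Modulo infinitesimal isometries, we may assume $\dot X=(\dot q,\dot Y)$ with $\dot X^T\mathbf 1=0$ and $\dot Y^Ts=0$. Then $\dot X$ is a null vector for the Hessian of each term of (4). Hence $\dot q=0$, $\dot Y$ corresponds to a pair $(\dot u,\dot v)\in W^2$, and the derivative of (2) vanishes. The last condition means that $\dot v=0$ and that $\dot u$ is tangent to $\mathbf T^p$. Subtracting an infinitesimal rotation, we get $\dot u_0=0$.

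At $u(0)$, the ratio $u_1/u_\emptyset$ in each cube is $e^{\mathrm i\pi/4}$ or $-1/B_2(e^{\mathrm i\pi/4})$. Neither is a fourth root of unity, since the preimages of these roots under $B_2$ are $\pm1$ and $(4\pm3\mathrm i)/5$. Choose $\dot\theta$ so that $\dot u-Du(0)\dot\theta$ vanishes in the coordinates $w_j$. Lemma 1.3, applied cube by cube, shows that this difference is zero. Then (5) gives $\dot\theta_2=\dots=\dot\theta_m=0$, so the corank is at most one.

Next, solve the first $m-1$ equations of (5) near $0$ in terms of $\theta_1$. This gives $\theta_j=O(\theta_1^{2^{j-1}})$, and the last equation fails by $O(\theta_1^\mu)$, where $\mu=2^m$. So the orthogonal projection $\tilde u$ of $u(\theta)$ onto $W$ is $u(\theta)+O(\theta_1^\mu)$. By (4), $G=O(\theta_1^{2\mu})$ along the analytic curve $\pi(X(\tilde u,0))$. This curve has nonzero velocity at $\theta_1=0$, since the angle between the triangles attached to $u_0$ and $w_1$ changes to first order.

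Thus the corank is exactly one. The zero of $G$ is an isolated minimum, so the analytic splitting lemma gives coordinates with $G=\|z\|^2+\tau^{2\nu}$. Along our curve $z=O(\theta_1^\mu)$. Hence $\tau$ has nonzero derivative along it, and $\nu\ge\mu$. □

**Lemma 6.** *Let $G(\eta)=\|z\|^2+\tau^{2\nu}$, where $\eta=(z,\tau)$ and $\nu\ge2$. Let $H$ be a positive definite matrix with $H\succeq H_0=\operatorname{diag}(I,0)$. Let $N$ be analytic near $0$, with*
$$N(\eta)=\eta-\tfrac12H^{-1}\nabla G(\eta)+o(\|\nabla G(\eta)\|)\qquad(\eta\to0).$$
*For all $\eta_0$ near $0$, the orbit $\eta_k=N^k(\eta_0)$ satisfies $\sum_k\|\nabla G(\eta_k)\|<\infty$ and $\|\eta_k\|=O(k^{-1/(2\nu-2)})$. For almost all such $\eta_0$, there is $c>0$ with $\|\eta_k\|\ge ck^{-1/(2\nu-2)}$ for $k\ge1$.*

**Proof.** We work in a convex sublevel set $\{G<G_0\}$, taking $G_0$ as small as needed. The letters $c$ and $C$ denote positive constants.

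*Upper bound.* We follow the usual Łojasiewicz argument, as in [1]. With $\sigma=N(\eta)-\eta$, Taylor's formula gives
$$G(N(\eta))-G(\eta)=-2\sigma^TH\sigma+\sigma^TH_0\sigma+o(\|\sigma\|^2)\le-c\|\nabla G(\eta)\|^2.$$
So the sublevel set is invariant. On it, $\|\nabla G\|\ge cG^{1-1/(2\nu)}$. Writing $g_k=G(\eta_k)$, we obtain
$$g_{k+1}\le g_k-cg_k^{2-1/\nu},\qquad \|\nabla G(\eta_k)\|\le C\left(g_k^{1/(2\nu)}-g_{k+1}^{1/(2\nu)}\right).$$
The second inequality gives summability. The first gives $g_k=O(k^{-\nu/(\nu-1)})$, and the upper bound follows from $\|\eta\|\le CG(\eta)^{1/(2\nu)}$.

*An invariant region.* Since $H\succeq H_0$, the upper left block of $H^{-1}$, of size $r-1$, has its eigenvalues in $(0,1]$. Put $e=2\nu-1$ and $(z',\tau')=N(z,\tau)$. For some $\kappa<1$ we then have
$$\|z'\|\le\kappa\|z\|+C|\tau|^e,\qquad|\tau'-\tau|\le C(\|z\|+|\tau|^e).$$
Choose $A$ with $\kappa'=\kappa+C/A<1$, and let $\Omega=\{\|z\|<A|\tau|^e\}$. In $\Omega$,
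$$\|z'\|\le\kappa'A|\tau|^e,\qquad|\tau'|\ge|\tau|\left(1-C(A+1)|\tau|^{e-1}\right).$$
For small $G_0$, it follows that an orbit which enters $\Omega$ stays there. It then satisfies $|\tau_{k+1}|^{1-e}\le|\tau_k|^{1-e}+C'$ for a constant $C'$. This gives the lower bound for every such orbit.

*The other orbits.* Outside $\Omega$ we have $\|z'\|\le\kappa'\|z\|$ and $|\tau|^e\le\|z\|/A$. So an orbit that never enters $\Omega$ tends to $0$ geometrically. The starting points of these orbits form a relatively closed set $\Sigma$. We show that it has measure zero.

The matrix $DN(0)=I-H^{-1}H_0$ fixes the vector $(0,1)$. It is block triangular, and its other diagonal block has norm at most $\kappa$. Replacing $\tau$ by $\hat\tau=\tau+\ell(z)$, for a suitable linear form $\ell$, makes it block diagonal.

Consider two distinct starting points with the same $z$. Let $(\Delta z_k,\Delta\hat\tau_k)$ be the difference of their orbits. Both orbits tend to $0$. By the mean value theorem, the difference evolves by $DN(0)$ plus an operator of norm $\epsilon_k\to0$, for the norm $\max(\|z\|,|\hat\tau|)$. For small $G_0$ all $\epsilon_k$ are at most $(1-\kappa)/2$. By induction,
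$$\|\Delta z_k\|\le|\Delta\hat\tau_k|,\qquad|\Delta\hat\tau_{k+1}|\ge(1-\epsilon_k)|\Delta\hat\tau_k|>0.$$
So the difference does not tend to $0$ geometrically. Thus $\Sigma$ meets each line $z=\text{const}$ in at most one point, and Fubini's theorem shows that it has measure zero. □

**Proof of Theorem 4.** Take the data of Lemma 5, with $n=3p=48m$. Isometries of $\mathbf R^3$ act isometrically on configurations and preserve $f_\delta$, so they commute with $N_{f_\delta}$. The rank is constant near $V_{\min}$, so $N_{f_\delta}$ is analytic there. It therefore induces an analytic map $N$ in the coordinates $\eta$ of Lemma 5.

Since $D\pi$ is onto and $D\varphi$ is injective,
$$Df_\delta^\dagger f_\delta=D\pi^\dagger D\varphi^\dagger\varphi=\tfrac12D\pi^\dagger(D\varphi^*D\varphi)^{-1}\nabla G.\tag{6}$$
Hence $N$ has the form required in Lemma 6, with $H=D\varphi(0)^*D\varphi(0)$. Lemma 4.3 says that $H\succeq\frac12D^2G(0)=H_0$.

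Let $U=\pi^{-1}\{G<G_0\}$ with $G_0$ small. By (6) and invariance under isometries, $\|X_{k+1}-X_k\|\le C\|\nabla G(\eta_k)\|$. So $X_k$ converges by Lemma 6, and its limit is a best fit.

On $U$, the distance $d(X,V_{\min})$ lies between two positive multiples of $\|\pi(X)\|$, because $\pi$ is a submersion and $V_{\min}=\pi^{-1}(0)$ is a single orbit. The preimage of a null set under a submersion is null. Assertion 2 now follows from Lemma 6. □
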